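# A Feasible Sequential Linear Programming Method Converging to the Global Minimum Time for Nonoscillatory Single-Input Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study time-optimal rest-to-rest motions of a nonlinear single-input system $y^{(n)}=a(x)+b(x)u$, discretized by the explicit Euler method, with input bounds and arbitrary position bounds at the nodes. We assume that the linearized dynamics are nonoscillatory (disconjugate) and that slowing down a feasible motion relaxes the input bounds. On all sufficiently fine grids, a variant of Feasible Sequential Linear Programming (FSLP) then converges linearly to the global minimum time from every feasible initial guess within a given time bound. During the whole run, it evaluates derivatives at a bounded number of states. This number and the rate depend neither on the grid nor on the position bounds. Strong regularity, strict complementarity, second-order conditions and uniqueness are not required. Under an explicit smallness condition on the Lipschitz constants, the times produced by plain zero-order iterations converge to the global minimum without any derivative or trust region. Both results rest on a weighted inequality derived from total positivity.

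## I. Introduction

We consider the time-optimal control problem (TOCP)

$$
\begin{aligned}
\min_{x,\,u,\,T>0}\quad &T\\
\text{s.t.}\quad &x_{j,k+1}=x_{j,k}+\tfrac TN\,x_{j+1,k}, && j=0,\dots,n-2,\\
&x_{n-1,k+1}=x_{n-1,k}+\tfrac TN\,F(x_k,u_k),\quad |u_k|\le 1, && k=0,\dots,N-1,\\
&x_{0,k}\in\mathbb Y_k, && k=n,\dots,N-1,\\
&x_0=(y^A,0,\dots,0),\quad x_N=(y^B,0,\dots,0).
\end{aligned}\tag{1}
$$

Here $N\ge n\ge2$, $y^A\neq y^B$ and $F(x,u)=a(x)+b(x)u$. The state $x_k=(x_{0,k},\dots,x_{n-1,k})$ consists of a position and its derivatives. The $\mathbb Y_k$ are nonempty closed intervals, which we call the corridor. They may be unbounded or single points. In general, (1) is nonconvex, its solution need not be unique, and its active constraints may be linearly dependent.

Kiessling et al. [1] introduced FSLP for time-optimal motion planning. It combines the feasible trust-region framework of [2] with the zero-order iterations of [3], which solve Linear Programs (LP) with a frozen Jacobian and re-evaluate only the constraints. The aim is to obtain feasible, nearly time-optimal motions with few derivative evaluations.

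The theory in [1] covers part of this aim. It gives stationary limit points, but no global rate and no global optimality. Fast local convergence requires a solution that is fully determined by its active constraints, and the inner iterations require strong regularity. The follow-up [4] shows that inner LPs can be infeasible and reports that the usable trust-region radius shrinks with the dimension. Moreover, an inexact Jacobian in general leads to the solution of a perturbed problem [3], [1, Lemma 1].

We prove two results for (1) that remove these restrictions.

- **Global convergence (Theorem 1).** Suppose that the data are smooth, the linearized dynamics are disconjugate, and slowing down relaxes the input bounds. On sufficiently fine grids, FSLP with a damped step and relative move limits converges linearly to the global minimum time, uniformly in the grid and the corridor. Derivative errors of a small fixed size do not bias the limit, so a bounded table of derivatives suffices for every accuracy. The nonlinearity need not be small.
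- **Convergence without derivatives (Theorem 3).** Suppose that the limits on $y^{(n)}$ are bounded, stay away from zero, and satisfy an explicit Lipschitz condition. Then the times produced by the zero-order iterations alone converge to the global minimum, at an explicit rate and on every grid.

Several qualitative counterparts are known. Constraint updates with an inexact model can be exact at vertex solutions [5]. In nonlinear Chebyshev approximation, Haar conditions yield global optimality [6], and strong uniqueness yields fast local convergence [7]. Switching bounds for nonlinear systems are given in [8], and short time-optimal motions are compared asymptotically with those of simpler systems in [9]. For path tracking, global optimality has been obtained by convex reformulation [10] and by instance-wise certificates [11].

Our contribution is a rate that is uniform over all grids and active sets, including degenerate ones. The tool is Lemma 2, which we have not seen elsewhere. Its underlying idea is that determinants without cancellation are insensitive to relative errors. This idea is familiar from sign-solvable LPs [12] and from computations with totally nonnegative matrices [13].

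Section II presents the algorithm and the main theorem. Section III proves the weighted inequality. Sections IV and V analyze the inner iterations and the predicted reduction. Section VI treats iterations without derivatives, Section VII gives examples, and Section VIII concludes.

## II. Feasible Sequential Linear Programming

### A. Notation & Preliminaries

Let $h=1/N$, $Dy_k=(y_{k+1}-y_k)/h$ and $\langle p,q\rangle=h\sum_kp_kq_k$. Absolute values, products, minima and inequalities of sequences are componentwise.

Put $\tau=T^n$ and $y_k=x_{0,k}$, continued by $y^B$ beyond $k=N$. Then $x_{j,k}=T^{-j}D^jy_k$. The boundary conditions and the corridor say that $y$ belongs to the box

$$
\mathcal Y=\{y:\ y_0=\dots=y_{n-1}=y^A,\ \ y_k\in\mathbb Y_k\ (n\le k<N),\ \ y_N=\dots=y_{N+n-1}=y^B\}.
$$

With $w=(y,u,\tau)$, problem (1) becomes

$$
\min\ \tau\quad\text{s.t.}\quad g_k(w):=D^ny_k-\tau F(x_k,u_k)=0\ \ (0\le k<N),\quad y\in\mathcal Y,\quad |u|\le1. \tag{2}
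$$

We have $\partial g_k/\partial\tau=-\psi(x_k,u_k)$. Here, for a state $x$ with components $x^{(0)},\dots,x^{(n-1)}$,

$$
\psi(x,u)=F(x,u)-\sum_{j<n}\frac jn\,x^{(j)}\,\partial_jF(x,u).
$$

Let $\mathcal Z$ be the space of sequences vanishing outside $\{n,\dots,N-1\}$. It contains all differences of points of $\mathcal Y$. We write $[z]_k=\sum_{j<n}|D^jz_k|$. Finally, fix $\bar T>0$ and let $\mathcal F$ be the set of feasible points of (2) with $T\le\bar T$.

### B. Description of the algorithm

Let $\hat w\in\mathcal F$ and $0<\Delta\le1$. At each node we use the derivatives of $a$ and $b$ at some state $\tilde x_k$ with $\|\tilde x_k-\hat x_k\|\le\Delta$. Define

$$
c_k=\nabla_xF(\tilde x_k,\hat u_k),\qquad \gamma_k=\hat\tau\, b(\hat x_k),\qquad \hat\psi_k=F(\hat x_k,\hat u_k)-\sum_{j<n}\frac jn\,\hat x_{j,k}c_{j,k},
$$

$$
(Lz)_k=D^nz_k-\sum_{j<n}\hat T^{\,n-j}c_{j,k}D^jz_k. \tag{3}
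$$

The trust-region LP is

$$
\begin{aligned}
\min\ \ \delta\tau\quad\text{s.t.}\quad &L\,\delta y=\gamma\,\delta u+\hat\psi\,\delta\tau,\qquad \hat y+\delta y\in\mathcal Y,\\
&|\hat u+\delta u|\le1,\qquad |\delta u|\le\Delta,\qquad|\delta\tau|\le\Delta\hat\tau .
\end{aligned}\tag{4}
$$

Take any solution and let $\Gamma=-\delta\tau\ge0$ be the predicted reduction. We make half of the step and then give back half of the gain:

$$
\tau^+=\hat\tau-\frac\Gamma4,\qquad y^0=\hat y+\frac{\delta y}2,\qquad u^0=\hat u+\frac{\delta u}2-\frac{\hat\psi\,\Gamma}{4\gamma}. \tag{5}
$$

This point still satisfies the linearized dynamics. The move limits are

$$
r^y=\tfrac12|\delta y|,\qquad r^u=\min\{1-|u^0|,\ |\delta u|+\Gamma\}.
$$

For $l=0,1,\dots$, the inner iteration evaluates $g^l=g(y^l,u^l,\tau^+)$ and finds any $z\in\mathcal Z$ and $v\in\mathbb R^N$ with

$$
g^l+Lz-\gamma v=0,\qquad |z|\le2^{-l-1}r^y,\qquad|v|\le2^{-l-1}r^u. \tag{6}
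$$

It then sets $(y^{l+1},u^{l+1})=(y^l+z,\,u^l+v)$.

If all the LPs (6) are feasible, the increments are summable and $g^l\to0$. The limit of $y^l$ lies componentwise between $\hat y$ and $\hat y+\delta y$, and the limit of $u^l$ lies in $[-1,1]^N$. Hence the limit point belongs to $\mathcal F$. As in the analysis of [1], we take this limit as the output of the inner iterations.

**Algorithm 1 (FSLP with relative move limits).** Start from $\hat w\in\mathcal F$, $\Delta=1$ and an empty table. Repeat:

1. For each $k$ in turn, take from the table a state $\tilde x_k$ within distance $\Delta$ of $\hat x_k$. If there is none, set $\tilde x_k=\hat x_k$, evaluate $\nabla a$ and $\nabla b$ there, and store the result.
2. Solve (4). If $\Gamma=0$, stop.
3. Run the inner iterations (5), (6).
4. If some LP (6) is infeasible, halve $\Delta$. Otherwise replace $\hat w$ by $\lim_l(y^l,u^l,\tau^+)$.

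The algorithm uses none of the constants in the assumptions below.

### C. Global convergence

**Assumption 1 (Smoothness).** The gradients of $a$ and $b$ are bounded and Lipschitz continuous, and $\inf b>0$.

**Assumption 2 (Disconjugacy).** There is a compact convex set $\mathcal A$ that contains $\nabla_xF(x,u)$ for all $x$ and all $|u|\le1$ and has the following property. For every measurable $c\colon[0,\bar T]\to\mathcal A$, the equation $z^{(n)}=\sum_{j<n}c_j(t)z^{(j)}$ has solutions $z_1,\dots,z_n$ whose Wronskians $W(z_1,\dots,z_m)$, $m=1,\dots,n$, are positive on $[0,\bar T]$.

This is Pólya's form [14] of the requirement that no nontrivial solution has $n$ zeros.

**Assumption 3 (Slowing down).** There is $\beta>0$ such that $\psi(x_k,1)\ge\beta$ and $\psi(x_k,-1)\le-\beta$ at all states of all points of $\mathcal F$.

In Sections II–V, constants depend only on $n,a,b,\mathcal A,\beta,y^A,y^B$ and $\bar T$. In particular, they do not depend on $N$, the corridor, the initial guess or the choice among LP solutions. The positive constants $c$ and $C$ may change from line to line.

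By Gronwall's inequality, all states of points of $\mathcal F$ lie in a fixed bounded set. Since $y^A\ne y^B$, we also have $T\ge T_{\min}>0$ on $\mathcal F$. Thus $\mathcal F$ is compact. If it is nonempty, (1) has a global minimum $T^*$, and we put $\tau^*=(T^*)^n$.

**Theorem 1 (Global linear convergence with boundedly many derivatives).** Let Assumptions 1–3 hold. There are constants $N_0$, $C$ and $\theta\in(0,1)$ such that the following holds for every $N\ge N_0$, every corridor and every initial guess in $\mathcal F$.

1. All outer iterates of Algorithm 1 are feasible, and the time $T_i$ after $i$ outer iterations satisfies $0\le T_i-T^*\le C\theta^i$. If the algorithm stops, it stops at a global minimizer.
2. During the whole run, $\nabla a$ and $\nabla b$ are evaluated at no more than $C$ states.
3. At most $C$ inner loops fail. In all others, $(y^l,u^l)$ is within $C2^{-l}$ of its limit in the maximum norm.

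*Proof.* By Theorem 2 below, there is a constant $\Delta_*\in(0,1]$ such that no inner loop fails when $\Delta\le\Delta_*$. Hence at most $\lceil\log_2(1/\Delta_*)\rceil$ loops fail, and $\Delta\ge\Delta_*/2$ throughout.

Lemma 5 below gives $\Gamma\ge c\Delta(\hat\tau-\tau^*)$. So $\Gamma=0$ implies global optimality, and every successful iteration multiplies $\hat\tau-\tau^*$ by at most $1-c\Delta_*/8$. Since $T^*\ge T_{\min}$, this proves the first claim.

The stored states lie in a fixed bounded subset of $\mathbb R^n$ and are more than $\Delta_*/2$ apart, which proves the second claim. Finally, (4) and Gronwall's inequality give $r^y,r^u\le C$, so the third claim follows from (6). ∎

In particular, every accumulation point of the outer iterates is a global minimizer.

## III. A Weighted Inequality

Call $L\colon\mathcal Z\to\mathbb R^N$ *admissible* if it has the form (3) with $\hat T\in[T_{\min},\bar T]$ and all $c_k\in\mathcal A$. Let $L^*\colon\mathbb R^N\to\mathcal Z$ be its adjoint, and put

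$$
R_L(\sigma,z)=\langle|\sigma|,|Lz|\rangle+\langle|L^*\sigma|,|z|\rangle .
$$

Here $\sigma$ plays the role of a switching function, and $L^*\sigma$ that of the corridor multipliers. We will bound the state variation, weighted by $\sigma$, in terms of $R_L$.

### A. Totally nonnegative matrices

A matrix is totally nonnegative if all its minors are nonnegative. Let $E_k=e_{k+1}e_k^\top$.

**Lemma 1.** Let $K(t)=K_1(I+t\omega E_k)K_2$, where $K_1,K_2\in\mathbb R^{m\times m}$ are totally nonnegative and $\omega>0$. Write $K=K(1)$. Then for all $f,\nu\in\mathbb R^m$,

$$
|\nu^\top K'(1)f|\le\tfrac12\big(|K^\top\nu|^\top|f|+|\nu|^\top|Kf|\big).
$$

*Proof.* Every minor of $I+t\omega E_k$ equals $0$, $1$ or $t\omega$. By the Cauchy–Binet formula, every minor of $K(t)$ has the form $p+qt$ with $p,q\ge0$. Its derivative at $t=1$ is therefore its value times a number in $[0,1]$. The same holds for the maximal minors of $[K(t),-I]$, which are minors of $K(t)$ up to sign, or $\pm1$.

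Every vector in a subspace is a sum of vectors of that subspace with minimal support, without cancellation in any component [16]. Apply this to $(f,Kf)\in\ker[K,-I]$. The right side of the claim is additive over such a sum, and the left side is subadditive. So we may assume that $(f,Kf)$ has minimal support.

This support is contained in a set of $m+1$ columns of $[K,-I]$ of rank $m$. The signed maximal minors of the same columns of $[K(t),-I]$ form a vector $(f(t),z(t))$ with $K(t)f(t)=z(t)$. After scaling, it equals $(f,Kf)$ at $t=1$. By the first paragraph, $f_i'(1)=r_if_i$ and $z_i'(1)=s_i(Kf)_i$ with $r_i,s_i\in[0,1]$.

Differentiating $K(t)f(t)=z(t)$ and using $\nu^\top Kf=(K^\top\nu)^\top f$ gives

$$
\nu^\top K'(1)f=\sum_i(s_i-\tfrac12)\,\nu_i(Kf)_i-\sum_i(r_i-\tfrac12)\,(K^\top\nu)_if_i .
$$

The claim follows. ∎

### B. The inequality

Extend $\sigma\in\mathbb R^N$ by zero and put $D^*\sigma_k=(\sigma_{k-1}-\sigma_k)/h$.

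**Lemma 2 (Weighted inequality).**

(a) Under Assumptions 1 and 2, there are constants $N_0$ and $C$ such that, for $N\ge N_0$, every admissible $L$, and all $\sigma\in\mathbb R^N$ and $z\in\mathcal Z$,

$$
\max_k\,|\sigma_k|\,[z]_k\le C\,R_L(\sigma,z).
$$

(b) For $L=D^n$, every $N\ge n$, and all $i,j\ge0$ with $i+j\le n-1$,

$$
\max_k\,|(D^*)^i\sigma_k|\,|D^jz_k|\le\tfrac12R_L(\sigma,z).
$$

*Proof. Step 1: factorization.* This is a uniform version of the classical factorization of disconjugate operators [14], [15]. The vectors $\xi_k=(z_k,\dots,D^{n-1}z_k)$ satisfy

$$
\xi_{k+1}=(I+hA_k)\xi_k+h\,e_{n-1}(Lz)_k,\qquad \xi_0=\xi_N=0,
$$

where the $A_k$ are bounded companion matrices and $e_{n-1}$ is the last unit vector.

We claim that, for $N\ge N_0$, the recursion $Y_{k+1}=(I+hA_k)Y_k$ has a matrix solution with $\|Y_k\|\le C$ and all leading principal minors at least $1/C$. Otherwise there are counterexamples with $N\to\infty$ and $C\to\infty$. Along a subsequence, $\hat T$ converges and the step functions $c$ converge weak-$*$. Their limit has values in $\mathcal A$, since $\mathcal A$ is closed and convex.

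After rescaling time, Assumption 2 gives a matrix solution $Y(t)$ of the limit equation with positive leading principal minors on $[0,1]$. Start the recursions at $Y(0)$. Their interpolants are uniformly Lipschitz, and every uniform limit solves the limit equation. So they converge uniformly to $Y$, which is a contradiction.

Factor $Y_k=M_kU_k$ with $M_k$ unit lower triangular and $U_k$ upper triangular. The factors and their inverses are bounded, and $U_{k+1}-U_k=O(h)$. We have

$$
M_{k+1}^{-1}(I+hA_k)M_k=U_{k+1}U_k^{-1}.
$$

The left side has superdiagonal entries $h$ and zeros above them. The right side is upper triangular with positive diagonal entries $\omega_{j,k}=1+O(h)$. Hence the components $\zeta_{j,k}$ of $M_k^{-1}\xi_k$ satisfy

$$
\zeta_{j,k+1}=\omega_{j,k}\zeta_{j,k}+h\zeta_{j+1,k}\quad(0\le j<n),\qquad \zeta_{0,k}=z_k,\quad\zeta_{n,k}:=(Lz)_k. \tag{7}
$$

In case (b), (7) holds directly with $M_k=I$ and $\omega_{j,k}=1$.

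*Step 2: products of equal index.* Write $\zeta_j$ for the sequence $(\zeta_{j,k})_k$. Extend the $\zeta_j$ by zero and the weights by one, so that (7) holds for all integers $k$. Put $\pi_{n-1}=\sigma$ and define $\pi_{n-2},\dots,\pi_{-1}$ by

$$
\pi_{j,k-1}=\omega_{j,k}\pi_{j,k}+h\pi_{j-1,k}. \tag{8}
$$

Summation by parts gives $\langle\pi_j,\zeta_{j+1}\rangle=\langle\pi_{j-1},\zeta_j\rangle$. Thus $\pi_{-1}$ agrees with $L^*\sigma$ at the indices $n,\dots,N-1$.

All these sequences are supported in $\{0,\dots,N+n-1\}$, and $\pi_j$ vanishes at the last index if $j\ge0$. On this index set, let $Z=\sum_kE_k$ be the shift, and let

$$
V_j=\Big(I-\sum_k\omega_{j,k}E_k\Big)^{-1}=\cdots(I+\omega_{j,1}E_1)(I+\omega_{j,0}E_0).
$$

Equations (7) and (8) read $\zeta_j=hV_jZ\zeta_{j+1}$ and $hV_j^\top\pi_{j-1}=Z\pi_j$. Since $Z^\top Z\pi_j=\pi_j$, the matrix $K=(hV_0Z)\cdots(hV_{n-1}Z)$ satisfies

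$$
K\zeta_n=z,\qquad K^\top\pi_{-1}=\sigma .
$$

The shift and all factors $I+\omega_{j,k}E_k$ are totally nonnegative. Replace one weight $\omega_{j,k}$ by $t\omega_{j,k}$. Then $V_j'(1)=\omega_{j,k}V_jE_kV_j$, so

$$
\pi_{-1}^\top K'(1)\zeta_n=h^{-1}\omega_{j,k}\pi_{j,k}\zeta_{j,k}.
$$

Lemma 1 now gives

$$
\omega_{j,k}\,|\pi_{j,k}\zeta_{j,k}|\le\tfrac12R_L(\sigma,z). \tag{9}
$$

*Step 3: the other products.* For $0\le j\le m<n$, put $P^{m,j}_k=\pi_{m,k}\zeta_{j,k}$. For $m>j$, expanding $\pi_{m,k-1}\zeta_{j,k}$ once by (8) and once by (7) yields

$$
\omega_{m,k}P^{m,j}_k+hP^{m-1,j}_k=\omega_{j,k-1}P^{m,j}_{k-1}+hP^{m,j+1}_{k-1}.
$$

Moreover, $P^{m,j}_0=P^{m,j}_N=0$. Induction on $m-j$, starting from (9) and using Gronwall's inequality, gives $|P^{m,j}_k|\le CR_L(\sigma,z)$. Taking $m=n-1$ and using the bound on $M_k$ proves (a).

In case (b), the same identity gives

$$
2\max_k|P^{m,j}_k|\le\sum_{k=1}^N|P^{m,j}_k-P^{m,j}_{k-1}|\le\max_k|P^{m-1,j}_k|+\max_k|P^{m,j+1}_k| .
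$$

So the induction preserves the constant $\frac12$. Since $\pi_m=(D^*)^{n-1-m}\sigma$, this proves (b). ∎

### C. Relative corrections

**Lemma 3.** Let $r\in\mathcal Z$ and $s\in\mathbb R^N$ be nonnegative, and let $f\in\mathbb R^N$. Suppose that

$$
\langle|\sigma|,|f|\rangle\le\langle|\sigma|,s\rangle+\langle|L^*\sigma|,r\rangle\quad\text{for all }\sigma .
$$

Then there is $z\in\mathcal Z$ with $|z|\le r$ and $|Lz-f|\le s$.

*Proof.* The right side is the support function of the compact convex set $\{Lz+p:\ |z|\le r,\ |p|\le s\}$. It dominates $\langle\sigma,f\rangle$, so $f$ belongs to this set. ∎

The next lemma transfers a direction from one linearization to another. It explains why derivative errors do not bias the limit.

**Lemma 4 (Change of linearization).** Under Assumptions 1 and 2, there is a constant $\kappa\ge1$ with the following property. Let $N\ge N_0$, and let $L^\circ$ and $L$ be admissible with the same $\hat T$. For every $z\in\mathcal Z$ there is $z'\in\mathcal Z$ such that

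$$
z'_k=\vartheta_kz_k,\qquad (Lz')_k=\vartheta'_k(L^\circ z)_k,\qquad \vartheta_k,\vartheta_k'\in[1/\kappa,\kappa].
$$

*Proof.* First suppose that the coefficients of the two operators differ by at most $\varepsilon$. Put $f=(L^\circ-L)z$. By Lemma 2(a),

$$
\langle|\sigma|,|f|\rangle\le C\varepsilon R_L(\sigma,z)\le C\varepsilon\big(\langle|\sigma|,|L^\circ z|\rangle+\langle|\sigma|,|f|\rangle+\langle|L^*\sigma|,|z|\rangle\big).
$$

If $C\varepsilon\le\frac13$, Lemma 3 applies with $r=|z|/2$ and $s=|L^\circ z|/2$. Adding the resulting sequence to $z$ gives $z'$ with

$$
|z'-z|\le\tfrac12|z|,\qquad |Lz'-L^\circ z|\le\tfrac12|L^\circ z|.
$$

In general, the segment from $L^\circ$ to $L$ consists of admissible operators. It splits into a bounded number $m$ of such steps, and we take $\kappa=2^m$. ∎

## IV. Inner Feasibility Iterations

The following theorem takes the place of the strong regularity assumption in [1].

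**Theorem 2 (Uniform radius).** Let Assumptions 1–3 hold. There is a constant $\Delta_*>0$ such that all LPs (6) are feasible whenever $N\ge N_0$, $\hat w\in\mathcal F$ and $\Delta\le\Delta_*$.

*Proof. Step 1: the move limits.* We show that, for small $\Delta$,

$$
c\,(|\delta u|+\Gamma)\le r^u\le C\Delta. \tag{10}
$$

The upper bound follows from (4). For the lower bound, note that $\psi$ is affine in $u$ with bounded slope, and that $\hat\psi_k=\psi(\hat x_k,\hat u_k)+O(\Delta)$. So there is a constant $\varepsilon\in(0,\frac12)$ such that, for small $\Delta$, the inequality $|\hat u_k|\ge1-\varepsilon$ implies $\operatorname{sign}(\hat u_k)\hat\psi_k\ge\beta/2$.

At such an index, the midpoint $\hat u_k+\delta u_k/2$ has distance at least $|\delta u_k|/2$ from $\pm1$. The last term in (5) moves it inward by an amount between $c\Gamma$ and $C\Delta$. Thus $1-|u^0_k|\ge|\delta u_k|/2+c\Gamma$.

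At all other indices, $1-|u^0_k|\ge\varepsilon-C\Delta\ge|\delta u_k|+\Gamma$. This proves (10).

*Step 2: linearization errors.* Call a point *close* if its variables $u$, $\tau$ and $D^jy$ ($j<n$) differ from those of $\hat w$ by at most $C_1\Delta$. The constant $C_1$ is fixed in Step 3. For small $\Delta$, the derivatives of $g_k$ at close points differ from the frozen coefficients by $O(\Delta)$. If $w$ and $w+(z,v,t)$ are close, then

$$
|g(w+(z,v,t))-g(w)-Lz+\gamma v+\hat\psi t|\le C\Delta\,([z]+|v|+|t|). \tag{11}
$$

Gronwall's inequality also gives

$$
\max_k\,[z]_k\le C\|Lz\|_\infty\qquad(z\in\mathcal Z). \tag{12}
$$

*Step 3: induction.* Put $\Omega(\sigma)=\langle|\sigma|,\gamma r^u\rangle+\langle|L^*\sigma|,r^y\rangle$, and recall that $c\le\gamma\le C$. We prove that

$$
\langle|\sigma|,|g^l|\rangle\le2^{-l-1}\Omega(\sigma)\quad\text{for all }\sigma,\qquad\|g^l\|_\infty\le2^{-l-1}\Delta. \tag{13}
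$$

By (4) and (12), the point (5) is close if $C_1$ is large enough. It satisfies the linearized dynamics, and $g(\hat w)=0$. So (11) gives

$$
|g^0|\le C\Delta\,([\delta y]+|\delta u|+\Gamma).
$$

By (4) and (10), both $R_L(\sigma,\delta y)$ and $\langle|\sigma|,|\delta u|+\Gamma\rangle$ are at most $C\Omega(\sigma)$. Lemma 2(a) then gives $\langle|\sigma|,|g^0|\rangle\le C\Delta\,\Omega(\sigma)$, and (12) gives $\|g^0\|_\infty\le C\Delta^2$. This proves (13) for $l=0$ and small $\Delta$.

Suppose that (13) holds up to index $l$. Lemma 3, applied to $f=-g^l$, shows that (6) is feasible. Every solution $(z,v)$ satisfies

$$
R_L(\sigma,z)\le2^{-l}\Omega(\sigma),\qquad \max_k\,([z]_k+|v_k|)\le C2^{-l}\Delta .
$$

The last constant comes from (10), (12) and (13), and does not depend on $C_1$. Summing over the increments, we can therefore fix $C_1$ independently of $l$ so that the new iterate is close.

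Now (11) gives $|g^{l+1}|\le C\Delta([z]+|v|)$. Using Lemma 2(a) again,

$$
\langle|\sigma|,|g^{l+1}|\rangle\le C\Delta\,2^{-l}\Omega(\sigma),\qquad\|g^{l+1}\|_\infty\le C\Delta^22^{-l}.
$$

If $C\Delta\le\frac14$, this proves (13) for $l+1$. ∎

## V. Predicted Reduction

It remains to show that the LP predicts a fixed fraction of the gap to the global minimum.

**Lemma 5.** Let Assumptions 1–3 hold. For $N\ge N_0$, $\hat w\in\mathcal F$ and $0<\Delta\le1$, the LP (4) satisfies $\Gamma\ge c\Delta(\hat\tau-\tau^*)$.

*Proof.* Let $(y^*,u^*,\tau^*)$ be a global minimizer, and put $G=\hat\tau-\tau^*$.

We first slow the minimizer down. For $\tau\in[\tau^*,\hat\tau]$, define $u(\tau)$ by $g(y^*,u(\tau),\tau)=0$. Then $u_k'=-\psi(x_k,u_k)/(\tau b(x_k))$. As long as $|u(\tau)|\le1$, Assumption 3 gives

$$
(1\mp u_k)'\ge c-C(1\mp u_k).
$$

Components at a bound thus move strictly inward, so feasibility persists up to $\hat\tau$. Integrating shows that $u^\circ=u(\hat\tau)$ satisfies $|u^\circ|\le1-cG$.

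Let $x^\circ$ be the states of $(y^*,u^\circ,\hat\tau)$, and put $z=y^*-\hat y$. Subtracting the dynamics of the two points gives

$$
D^nz_k=\hat\tau\big(F(x^\circ_k,u^\circ_k)-F(\hat x_k,u^\circ_k)\big)+\gamma_k(u^\circ_k-\hat u_k).
$$

By the mean value theorem, $L^\circ z=\gamma(u^\circ-\hat u)$ for an admissible $L^\circ$ with time $\hat T$. Take $z'$ and $\vartheta'$ from Lemma 4, and set

$$
\delta y=\frac{\Delta}{4\kappa}\,z',\qquad v=\frac{\Delta}{4\kappa}\,\vartheta'\,(u^\circ-\hat u).
$$

Then $L\delta y=\gamma v$ and $|v|\le\Delta/2$. The point $\hat y+\delta y$ lies componentwise between $\hat y$ and $y^*$, so it belongs to $\mathcal Y$.

Each $\hat u_k+v_k$ is a convex combination of $\hat u_k$ and $u_k^\circ$, with weight at least $\Delta/(4\kappa^2)$ on $u_k^\circ$. Hence $|\hat u+v|\le1-c\Delta G$.

Finally, put $\delta\tau=-c'\Delta G$ and $\delta u=v-\hat\psi\,\delta\tau/\gamma$. Since $\hat\psi/\gamma$ and $G$ are bounded, this step is feasible for (4) if the constant $c'$ is small. ∎

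## VI. Zero-Order Iterations Without Derivatives

### A. Description of the algorithm

This section does not use Assumptions 1–3. Write $\ell^+(x)=F(x,1)$ and $\ell^-(x)=-F(x,-1)$, and assume only that

$$
0<\ell_{\min}\le\ell^\pm\le\ell_{\max},\qquad|\ell^\pm(x)-\ell^\pm(\tilde x)|\le\sum_{j<n}\lambda_j|x^{(j)}-\tilde x^{(j)}|. \tag{14}
$$

After eliminating $u$, the constraints of (2) are $y\in\mathcal Y$ and $-\tau\ell^-(x_k)\le D^ny_k\le\tau\ell^+(x_k)$. We now write $w=(y,\tau)$, and $\ell(w)$ for the limits along its states. For data $d=(d^+,d^-)$ with entries in $[\ell_{\min},\ell_{\max}]$, define

$$
\mathrm{PLP}(d):\qquad\min\ \tau\quad\text{s.t.}\quad y\in\mathcal Y,\quad-\tau d^-\le D^ny\le\tau d^+ .
$$

Starting from any such $d^0$, the iteration is

$$
w^l\in\operatorname{argmin}\mathrm{PLP}(d^l),\qquad d^{l+1}=\ell(w^l). \tag{15}
$$

In the variables $(y/\tau,1/\tau)$, the data enter only the right-hand side of the LP. Thus (15) is the inner iteration of [1], with the Jacobian of the limits replaced by zero and with no trust region.

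In this section, $\bar T$ denotes the optimal time of the PLP with constant data $\ell_{\min}$. Put

$$
\varrho=\frac{\ell_{\max}}{\ell_{\min}},\qquad\Lambda=\sum_{j<n}\lambda_j\bar T^{\,n-j},\qquad q=\tfrac52\varrho^2\Lambda .
$$

### B. Global convergence

**Theorem 3 (Convergence without derivatives).** Let (14) hold with $q<1$. For every $N\ge n$, every corridor, every $d^0$ and every choice of LP solutions, the times $T_l$ generated by (15) and the global minimum $T^*$ of (1) satisfy

$$
|T_l/T^*-1|\le\varrho(\varrho-1)\,q^l .
$$

If all $\mathbb Y_k=\mathbb R$, the global minimizer is unique, and

$$
\|y^l-y^*\|_\infty\le6\varrho^2(\varrho-1)\,\ell_{\max}(T^*)^n\,q^l .
$$

*Proof. Step 1: a fixed point.* All PLP solutions lie in the compact convex set

$$
\mathcal K=\{(y,\tau):\ y\in\mathcal Y,\ \|D^ny\|_\infty\le\tau\ell_{\max},\ \tau\le\bar T^n\},
$$

on which $\tau>0$. The optimal value is monotone and homogeneous in $d$, and hence continuous. So $w\mapsto\operatorname{argmin}\mathrm{PLP}(\ell(w))$ has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point $w^*=(y^*,\tau^*)$, which is feasible for (1). Put $d^*=\ell(w^*)$. We show in Step 4 that $w^*$ is a global minimizer.

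*Step 2: duality gaps.* For $\sigma\in\mathbb R^N$, let $d^\sigma_k$ be $d^+_k$ if $\sigma_k\ge0$, and $d^-_k$ otherwise. Let $\Sigma$ be the set of all $\sigma$ such that

$$
\langle|\sigma|,(d^*)^\sigma\rangle=1,\qquad \mu_\sigma:=\inf_{y\in\mathcal Y}\langle\sigma,D^ny\rangle>-\infty .
$$

For $\sigma\in\Sigma$, we have $\langle|\sigma|,1\rangle\le1/\ell_{\min}$ and $1/\varrho\le\langle|\sigma|,d^\sigma\rangle\le\varrho$. Let $y^\sigma$ attain $\mu_\sigma$, and let $L=D^n$. Since $\mathcal Y$ is a box, every feasible point of $\mathrm{PLP}(d)$ satisfies

$$
S:=\tau\langle|\sigma|,d^\sigma\rangle-\mu_\sigma=\langle|\sigma|,|D^ny-\operatorname{sign}(\sigma)\tau d^\sigma|\rangle+\langle|L^*\sigma|,|y-y^\sigma|\rangle\ge0. \tag{16}
$$

If the point is optimal, then $S=0$ for some $\sigma\in\Sigma$. To see this, separate $D^n\mathcal Y$ from the open box $\prod_k(-\tau d_k^-,\tau d_k^+)$.

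Let $S^*(\sigma)=\tau^*-\mu_\sigma$ be the gap of $w^*$, and choose $\sigma^*$ with $S^*(\sigma^*)=0$. Define

$$
m_d(\sigma)=\tau^*\big\langle|\sigma|,|d^\sigma-(d^*)^\sigma|\big\rangle,\qquad M(d)=\sup_{\sigma\in\Sigma}\big(m_d(\sigma)-S^*(\sigma)\big).
$$

Then $0\le M(d)\le(\varrho-1)\tau^*$.

Let $w$ be feasible for $\mathrm{PLP}(d)$, and put $p=\tau d^\sigma-\tau^*(d^*)^\sigma$. The triangle inequality in (16) gives $R_L(\sigma,y-y^*)\le S+S^*+\langle|\sigma|,|p|\rangle$. Since $S=S^*+\langle|\sigma|,p\rangle$, we obtain

$$
R_L(\sigma,y-y^*)\le2S^*(\sigma)+2m_d(\sigma)+2\varrho\max\{\tau-\tau^*,0\}. \tag{17}
$$

If $\tau\le\tau^*$, then $S\ge0$ at $\sigma^*$ gives $\tau^*-\tau\le(\tau/\tau^*)\,m_d(\sigma^*)$. In all cases, therefore,

$$
\tau^*-\tau\le m_d(\sigma^*)\le M(d). \tag{18}
$$

If $w$ is optimal, a $\sigma$ with $S=0$ satisfies $(\tau-\tau^*)\langle|\sigma|,d^\sigma\rangle\le m_d(\sigma)-S^*(\sigma)$. For optimal $w$ we thus have

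$$
|\tau-\tau^*|\le\varrho M(d). \tag{19}
$$

*Step 3: the new data.* For $w\in\mathcal K$,

$$
x^*_{j,k}-x_{j,k}=(T^*)^{-j}D^j(y^*-y)_k+\big((T/T^*)^j-1\big)x_{j,k}.
$$

The last term vanishes for $j=0$. For $1\le j<n$, the sequence $D^jy$ vanishes at $k=0$ and $k=N$, so $|x_{j,k}|\le\frac12\bar T^{n-j}\ell_{\max}$. Also $\tau^*|(T/T^*)^j-1|\le|\tau-\tau^*|$. With (14) and Lemma 2(b), we obtain

$$
m_{\ell(w)}(\sigma)\le\frac\Lambda2\Big(R_L(\sigma,y-y^*)+\varrho|\tau-\tau^*|\Big). \tag{20}
$$

*Step 4: global optimality.* Let $w$ be feasible for (1) with $\tau\le\tau^*$. Then $w\in\mathcal K$, and $w$ is feasible for $\mathrm{PLP}(\ell(w))$. For $m=m_{\ell(w)}(\sigma^*)$, inequalities (17), (18) and (20) give

$$
m\le\tfrac12\Lambda(2+\varrho)\,m\le qm .
$$

Hence $m=0$, $\tau=\tau^*$ and $R_L(\sigma^*,y-y^*)=0$. So $w^*$ is a global minimizer.

*Step 5: contraction.* Let $w$ solve $\mathrm{PLP}(d)$. Combining (17), (19) and (20), and using $2\Lambda<1$, we get

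$$
m_{\ell(w)}-S^*\le\Lambda(m_d-S^*)+(2\Lambda-1)S^*+\tfrac32\Lambda\varrho^2M(d)\le qM(d)
$$

for every $\sigma\in\Sigma$. Therefore $M(d^l)\le q^l(\varrho-1)\tau^*$. The first claim follows from (19) and $|T/T^*-1|\le|\tau/\tau^*-1|$.

*Step 6: trajectories.* If all $\mathbb Y_k=\mathbb R$, then $L^*\sigma^*=0$. So $\sigma^*$ is a polynomial of degree less than $n$ on $\{0,\dots,N-1\}$. For $n\le k<N$ and $0\le k-m<N$, Newton's formula reads

$$
\sigma^*_{k-m}=\sum_{i<n}\binom mi h^i(D^*)^i\sigma^*_k,\qquad\Big|\binom mi\Big|h^i\le\frac1{i!}.
$$

Consequently $1/\ell_{\max}\le\|\sigma^*\|_\infty\le3\max_{i<n}|(D^*)^i\sigma^*_k|$. Lemma 2(b) with $j=0$ gives

$$
\|y-y^*\|_\infty\le\tfrac32\,\ell_{\max}\,R_L(\sigma^*,y-y^*).
$$

Uniqueness now follows from Step 4. For the iterates, (17) and (19) give $R_L(\sigma^*,y^l-y^*)\le4\varrho^2M(d^l)$, which proves the last claim. ∎

With a corridor, Theorem 3 asserts convergence of the times only. The trajectories in (15) need not be feasible for (1).

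## VII. Examples

### A. Short motions

Let Assumption 1 hold, and let $|a|<b$ at the initial rest state. For small $\bar T$, the fundamental matrix starting at the identity stays near the identity, which gives Assumption 2. All feasible states stay near the initial state, which gives Assumption 3. So Theorem 1 applies to every such system on short horizons.

### B. Nonlinear drag on any horizon

Consider $\ddot y=u-f(\dot y)$ with $f(v)=p_1v+p_2v|v|$, where $p_1\ge0$ and $p_2>0$ are arbitrary. Continue $f$ by its tangents outside $\{|f|\le1\}$. For large $N$, the Euler map is increasing in the velocity. Hence $|f(v_k)|\le1$ on $\mathcal F$, and the continuation does not change $\mathcal F$.

The linearized equations have the solutions $z_1=1$ and $z_2=\int\exp(\int c_1)$, so Assumption 2 holds for every $\bar T$. Moreover, $\psi(x,\pm1)=\pm1-p_1v/2$ and $|p_1v|\le1$. So Assumption 3 holds with $\beta=\frac12$.

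### C. Actuator lags of any order

Consider $P(d/dt)y=u$ with $P(s)=s\prod_{i=1}^{n-1}(s+p_i)$ and $p_i>0$. The factorization into real first-order factors gives Assumption 2 on every horizon.

The identity $nP-sP'=\sum_ip_iP/(s+p_i)$ gives $\psi(x,\pm1)=\pm1-\frac1n\sum_i\eta_i$. Here $\eta_i$ is the Euler solution of $\dot\eta_i=p_i(u-\eta_i)$ with $\eta_i(0)=0$. For $N\ge\bar T\max_ip_i$, we have $|\eta_i|\le1$, so Assumption 3 holds with $\beta=1/n$.

For fixed $\bar T$, both assumptions persist, with a smaller $\beta$, under nonlinear perturbations of $a$ and $b$ that satisfy Assumption 1 and are sufficiently small in the $C^1$ norm.

## VIII. Conclusion

For disconjugate single-input systems that satisfy the slowing-down condition, a feasible method based only on LPs converges linearly to the global minimum time with a bounded number of derivative evaluations. The guarantees are uniform over fine grids and arbitrary corridors. For weak state dependence, zero-order iterations find the minimum time without any derivative.

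The results concern the discrete problem (1). They do not cover several inputs or bounds on intermediate derivatives, and hence do not cover the overhead crane of [1]. Algorithm 1 modifies the inner iterations of [1]. Its constants are not explicit, and we have not analyzed truncation of its inner loop or tested it numerically.
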